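# Multistage Sampling Attains the Twice-Ramanujan Sample Size at Inverse-Polylogarithmic Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Measurement records are often pooled and resampled many times before anyone queries them. Chernoff bounds show that the error in a single estimate need not grow with the number of stages. When a whole family of estimates must be accurate at once, such as the traffic across every cut of a network, these bounds multiply the sample size by a logarithmic factor. For cuts, and for quadratic queries generally, a sampler that sees all the data can avoid this factor: about $4d/\varepsilon^2$ records give relative error $\varepsilon$ in dimension $d$. Known multistage methods exceed this size by a factor that grows with $d$.

We show that for small $\varepsilon$ the loss can be removed, including in the leading constant. Given $N$ records fixed in advance on any tree, our sampler forwards at most $(4+\zeta)d/\varepsilon^2+O_\zeta(d\log^7(Nd/\delta))$ records from each node, for any fixed $\zeta>0$. It answers all quadratic queries with confidence $1-\delta$. For $n$-vertex graphs with polynomially many edges of polynomially bounded integer weight, this determines the size of a mergeable or insertion-only streaming summary of all cuts to be $\Theta(n\log n/\varepsilon^2)$ bits when $n^{-1/5}\le\varepsilon\le c\log^{-7/2}n$. We also construct query families for which every multistage sampler loses a logarithmic factor.

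**Categories and Subject Descriptors:** C.2.3 [Network Operations]: Network monitoring; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Measurement, Theory

**Keywords:** Sampling, Calibration, Mergeable Summaries, Spectral Sparsification

## 1. INTRODUCTION

### 1.1 Motivation

A measurement infrastructure typically (i) creates records at many observation points; (ii) pools and samples them at intermediate servers; and (iii) answers queries from the records that survive. Cohen, Duffield, Lund and Thorup [10] modeled this as a stochastic process on a tree. They proved that each estimated total obeys a Chernoff bound governed by the largest sampling threshold, whatever the shape of the tree.

An operator who searches the data for a bottleneck needs more than one accurate total. The query is chosen after seeing the sample, so all candidate queries must be accurate together. Chernoff bounds, scalar or matrix, charge a logarithmic factor for this. With independent sampling and Horvitz–Thompson weights the charge is real.

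A sampler holding all the data can do better. Batson, Spielman and Srivastava [6] preserve every cut of an $n$-vertex graph with about $4n/\varepsilon^2$ edges, the *twice-Ramanujan* size. But when their method is applied at successive stages, the error bounds add. Thus one approach pays for the number of queries, and the other for the number of stages. We ask whether a multistage sampler can avoid both payments.

### 1.2 Contribution and Outline

(i) Section 2 describes records that carry matrix weights, and identifies the part of the sampling error that produces the logarithm.

(ii) Section 3 gives our main result, Theorem 1. Let $L=\ln(4Nd/\delta)$. For input fixed in advance and $\varepsilon\le c_\zeta L^{-7/2}$, a budget of $(4+\zeta)d/\varepsilon^2$ records per node suffices on every tree. The budget includes all auxiliary records.

(iii) Section 4 applies this to graphs. For $n^{-1/5}\le\varepsilon\le c\log^{-7/2}n$ and polynomially bounded input, we obtain mergeable and streaming summaries whose size in bits is optimal up to a constant factor.

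(iv) Section 5 shows that no such result holds for general queries. There are families for which $O(D/\varepsilon)$ records suffice in one stage, while $\Omega(D\log D/\varepsilon)$ are needed on a tree.

Section 6 concludes. The proofs are collected in Section 7.

### 1.3 The Sampling Methods Involved

Our scheme combines three established methods.

(i) *Threshold sampling* keeps each record independently, with probability proportional to its size and capped at one. We measure size by leverage, as in [23]. Nearly all of our budget goes to one such sample.

(ii) *Balanced sampling* correlates the selections so that chosen totals are nearly preserved [15]. We implement it with the Gram–Schmidt walk [4, 17], and use it to build a much smaller summary. This summary estimates any one fixed query very precisely, although its guarantee over all queries is weak.

(iii) *Calibration* adjusts sample weights toward totals known from another source [14]. At the root we use the small summary to correct the high-variance components of the threshold sample.

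### 1.4 Related Work

Sampling by effective resistance gives sparsifiers with $O(n\log n/\varepsilon^2)$ edges [23]. The logarithm was removed in [6], and the linear bound was extended to matrices of any rank in [13]. Storing all cuts requires $\Omega(n\log n/\varepsilon^2)$ bits [9].

Summaries that can be combined on any tree are called mergeable [1]. The merge-and-reduce method [7] makes the construction of [6] mergeable, at the cost of a factor $\log^3N$. Kelner and Levin [20] proposed repeated resampling, and Kyng, Pachocki, Peng and Sachdeva [21] proved that its errors do not accumulate, obtaining $O(n\log n/\varepsilon^2)$ edges.

The closest result to ours is by Cohen-Addad, Woodruff, Xie and Zhou [11]. They ask whether streaming sparsification needs more space than offline sparsification, and they store $n\varepsilon^{-2}\,\mathrm{poly}(\log\log n)$ edges on insertion-only streams. We remove the remaining factor for small $\varepsilon$, and do so on arbitrary trees. For constant $\varepsilon$ their bound is better than ours.

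Two earlier ideas underlie our proof. First, a single quadratic query can be answered from a summary whose size grows only as $1/\varepsilon$ [2, 18]. Such summaries have been built in streams [16] and by discrepancy methods [22]; see also [19] for discrepancy methods within merge-and-reduce. Second, matrix concentration loses its logarithm when no single direction in matrix space has large variance [3, 8]. Bansal, Jiang and Meka [5] exploited this by removing the few directions that do. Our contribution is to estimate those directions from the small summary, and to cancel them with nonnegative weights without increasing the covariance.

Lower bounds related to Section 5 are known for comparison-based quantile summaries [12], and for online coresets, which never discard a selected record [26]. Ours allows randomization, later discarding, and unrestricted auxiliary messages.

## 2. MATRIX WEIGHTS AND QUADRATIC QUERIES

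### 2.1 Terminology

There are at most $N$ **records**. Record $i$ carries a nonzero positive semidefinite $d\times d$ matrix $A_i$, and $H=\sum_iA_i$. A **quadratic query** $x\in\mathbb R^d$ asks for $x^\top Hx$. An **$\varepsilon$-sparsifier** is a sum $\widehat H=\sum_iw_iA_i$ with $w_i\ge0$ and
$$(1-\varepsilon)H\preceq\widehat H\preceq(1+\varepsilon)H. \tag{1}$$

We write $\|\cdot\|$ for the operator norm and $A^+$ for the pseudoinverse. Symmetric matrices form a Euclidean space $\mathbb S$, with inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and norm $\|\cdot\|_F$. The operator $X\otimes X$ on $\mathbb S$ maps $Y$ to $\langle X,Y\rangle X$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 Examples

(i) *Traffic across cuts.* A flow of $w$ bytes between endpoints $a$ and $b$ has matrix $w(e_a-e_b)(e_a-e_b)^\top$. If $x$ is the indicator of a set of endpoints, then $x^\top Hx$ is the traffic crossing its boundary in either direction.

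(ii) *Second moments.* A feature vector $a$ has matrix $aa^\top$. Then (1) preserves the energy of the data in every direction.

(iii) *Vectors of counters.* The multidimensional weights of [10] correspond to diagonal matrices.

### 2.3 Two Measures of Uncertainty

For a positive semidefinite operator $\Gamma=\sum_jZ_j\otimes Z_j$ on $\mathbb S$, define
$$\sigma(\Gamma)^2=\Big\|\sum_jZ_j^2\Big\|,\qquad v(\Gamma)^2=\|\Gamma\|. \tag{2}$$
Both quantities are well defined and monotone in $\Gamma$. For $\sigma$ this holds because $x^\top(\sum_jZ_j^2)x=\sum_l\langle E_l,\Gamma E_l\rangle$, where $E_l=(xe_l^\top+e_lx^\top)/2$. If $\Gamma$ is the covariance of a centered random matrix $X$, then $\sigma^2=\|\mathsf EX^2\|$.

For a sum of small independent terms, $\|X\|$ can be of order $\sigma\sqrt{\log d}$. This happens in Example (iii), where $\|X\|$ may be the largest of $d$ independent errors, and there $v=\sigma$. When $v$ is much smaller than $\sigma$, the norm is at most about $2\sigma$ (Fact 2 below). Our aim is therefore to reduce $v$ without increasing $\sigma$.

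## 3. CALIBRATED MULTISTAGE SAMPLING

### 3.1 Sampling Trees

Records sit at the leaves of a rooted tree. The records and the tree are fixed independently of the sampler's random choices. In a **multistage sampler with budget $k$**, each node sees only its children's messages, or its own record if it is a leaf. It forwards at most $k$ of the records it holds, possibly with auxiliary data. The root outputs a weighting of its records. Nodes know $N,d,\varepsilon,\delta$, but not the tree.

By pooling children one at a time, we may assume that the tree is binary with one record per leaf. It then has fewer than $2N$ nodes. A stream is the case in which every merge adds one leaf. We write $H_u$ for the sum of the original matrices below node $u$.

### 3.2 Estimation Error Bounds

**Theorem 1.** *For every $\zeta>0$ there is $c_\zeta>0$ with the following property. Let $\delta\in(0,1)$, $L=\ln(4Nd/\delta)$ and $0<\varepsilon\le c_\zeta L^{-7/2}$. There is a multistage sampler with budget*
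$$k\le(4+\zeta)\,d/\varepsilon^2$$
*that, for any fixed records and tree, outputs an $\varepsilon$-sparsifier on at most $k$ records with probability at least $1-\delta$. Its only auxiliary data are $O_\zeta(\log(2L))$ bits per forwarded record. Each node runs in polynomial time in real arithmetic.*

*Consequently, for every $\varepsilon\in(0,1)$, the budget $(4+\zeta)d/\varepsilon^2+O_\zeta(dL^7)$ suffices.*

The proof is in Section 7. By (1), with probability at least $1-\delta$, the confidence intervals
$$\frac{x^\top\widehat Hx}{1+\varepsilon}\le x^\top Hx\le\frac{x^\top\widehat Hx}{1-\varepsilon}$$
hold for all $x$ together, including any $x$ chosen by inspecting the sample.

We now describe the sampler. It has a small parameter $\theta>0$ and a threshold $z$, which will be close to $\varepsilon^2/4$. We require
$$z\le\theta^9L^{-7}, \tag{3}$$
and set
$$\lambda=\theta^4z/L^3,\qquad \tau=\theta\sqrt\lambda/L,\qquad \mu=\theta^2/L. \tag{4}$$

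### 3.3 Balanced Summaries

Let $m$ be the least multiple of 4 with $m\ge2d/\tau$. In a balanced summary each record has a *level*, initially 0, and a *multiplier*, initially 1. Its current matrix is its multiplier times $A_i$. A node pools its children's summaries. While some level holds at least $m$ records, it applies the following **step** to $m$ of them.

1. Let $K$ be the sum of their current matrices. Normalize each current matrix $X$ to $Y=(K^+)^{1/2}X(K^+)^{1/2}$.
2. The traces of the $Y$ sum to at most $d$, so the $m/2$ smallest are at most $\tau$. Arrange these records in $m/4$ pairs $(Y_j,Y_j')$.
3. Obtain signs $\xi_j$ from the Gram–Schmidt walk applied to the vectors
$$\big((Y_j-Y_j')/(2\tau),\ e_j/\sqrt2\big)\in\mathbb S\oplus\mathbb R^{m/4}. \tag{5}$$
4. If $\xi_j=1$, double the multiplier of the first record of pair $j$ and discard the second. Otherwise do the reverse. Move all $3m/4$ remaining records up one level.

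We maintain two independent balanced summaries, the **guide** and the **control**. Let $G_u$ be the sum of the current matrices that the guide forwards from $u$. Let $G$ and $B$ be the sums for the guide and the control at the root.

### 3.4 Threshold Samples

For a record $i$ below $u$, let $q_i(u)$ be the number
$$\min\{1,\ \operatorname{tr}(G_u^+A_i)/z+1/N\}, \tag{6}$$
rounded up to an integer power of $1+\theta$.

We maintain a main sample $S$ and two small samples $S'$ and $S''$, using independent coins. At its leaf, a record enters $S$, and it enters each small sample with probability $\theta$. It carries a number $p$, initially 1. Node $u$ retains it with probability $\min\{1,q_i(u)/p\}$ and replaces $p$ by $\min\{p,q_i(u)\}$.

Let $p_i$ be the minimum of $q_i(u)$ along the path from $i$ to the root. Given the guide, the three samples include record $i$ independently, with probabilities $p_i$, $\theta p_i$ and $\theta p_i$.

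To make the budget strict, a node truncates the samples if together they exceed $(1+8\theta)d/z$ records. We analyze the untruncated process and count truncation as a failure.

### 3.5 Calibration at the Root

The root restricts to the range of $G$ and changes coordinates so that $G=I$. Let $U=\{i:p_i<1\}$ and $\phi_i=A_i/p_i$. All records outside $U$ belong to $S$. The root computes
$$H_S=\sum_{i\in S}\phi_i,\qquad \widehat\Gamma=\frac1\theta\sum_{i\in S'\cap U}\phi_i\otimes\phi_i,\qquad W=(\widehat\Gamma+\lambda I)^{-1}. \tag{7}$$
For $i\in U$ put $\beta_i=\langle W\phi_i,H_S-B\rangle$. The root needs these numbers only for $i\in S''$. It outputs
$$\widehat H=\sum_{i\notin U}A_i+(1-\mu)\sum_{i\in S\cap U}\phi_i+\frac1\theta\sum_{i\in S''\cap U}\big(\mu-(1-\mu)\beta_i\big)\phi_i. \tag{8}$$

Thus $S'$ locates the directions of high variance, $H_S-B$ measures the error in them, and $S''$ carries the correction. The reserve $\mu$ keeps the weights nonnegative, except on an event that we count as a failure.

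## 4. APPLICATIONS

### 4.1 Cuts in Collection Trees and Streams

**Corollary 1.** *Fix $\zeta>0$ and $b\ge1$. There is $c>0$ such that the following holds for $\varepsilon\le c\log^{-7/2}n$. Let an $n$-vertex graph be given as at most $n^b$ edge records with positive integer weights at most $n^b$, on a fixed tree or in a fixed insertion-only stream. With probability at least $1-1/n$, a reweighted subgraph satisfying (1) can be computed while forwarding, or storing between updates, at most $(4+\zeta)n/\varepsilon^2$ edges in $O(n\log n/\varepsilon^2)$ bits. If also $\varepsilon\ge n^{-1/5}$, this number of bits is optimal up to a constant factor for $b\ge2$.*

*Proof.* Apply Theorem 1 to Example (i) with $\delta=1/n$, so that $L=O(\log n)$. An edge and its auxiliary data occupy $O(\log n)$ bits. In the stated range, any data structure that preserves all cuts of unweighted graphs needs $\Omega(n\log n/\varepsilon^2)$ bits, even if it is built offline [9]. □

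### 4.2 Working Memory

For graphs, the computation itself needs only $O(k)$ real numbers. The inner product of two normalized edge matrices has the form $ww'(a^\top K^+a')^2$. It can be recomputed on demand by conjugate gradients, which is exact in real arithmetic and uses linear space.

Each iteration of the Gram–Schmidt walk solves a positive definite system built from these inner products. So does the root, since
$$W=\lambda^{-1}\big(I-\Phi(\Phi^*\Phi+\theta\lambda I)^{-1}\Phi^*\big),$$
where $\Phi$ has columns $\phi_i$ for $i\in S'\cap U$. Conjugate gradients solves these systems without storing their matrices. We do not analyze finite-precision workspace.

## 5. A LOWER BOUND FOR GENERAL QUERIES

A general query is a nonnegative function $f$ on records. On a weighting $w$ it has the value $f(w)=\sum_iw_if(i)$. An **$\varepsilon$-coreset** for a query family is a nonnegative reweighting of the records that preserves every $f(w)$ to relative error $\varepsilon$.

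**Theorem 2.** *Let $D=4^h$ with $h\ge1$, and let $0<\varepsilon_0\le1/20$. There is a finite query family with the following properties.*

*(i) For every $\varepsilon\in(0,1)$, every weighted set of records has an $\varepsilon$-coreset of size $O(D/\varepsilon)$.*

*(ii) There are a tree and a distribution on inputs of at most $D^2/\varepsilon_0$ unit-weight records on which every multistage sampler with budget $k\le D\log_2D/(800\varepsilon_0)$ fails to output an $\varepsilon_0$-coreset with probability at least $4/5$. This holds even with shared randomness and unlimited auxiliary data.*

Taking $\varepsilon_0=1/D$ rules out a general budget of the form $O(D/\varepsilon)+D\,\mathrm{polylog}\,N$. In the construction, the records that matter within a subtree are identified only by records outside it. Each level of the tree therefore loses some, and one query collects the losses from all levels. The proof is in Section 7.5.

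## 6. CONCLUSIONS

For quadratic queries and errors below an inverse polylogarithm, multistage sampling attains the twice-Ramanujan size. Almost the entire budget is an ordinary threshold sample, and the logarithm is removed by reweighting at the root. For general queries a logarithmic loss can be unavoidable.

Our results do not settle constant $\varepsilon$. The term $dL^7$ also makes Theorem 1 an asymptotic statement, and we make no claim of gains at practical sizes. It remains to determine how far this term can be reduced, and whether its dependence on $N$ can be removed.

## 7. SAMPLING BOUNDS: MATHEMATICAL DETAIL

Throughout, $\theta$ is below a sufficiently small absolute constant. "With high probability" (w.h.p.) means with failure probability at most $e^{-5L}$. We use at most $10N$ such events, so their failure probabilities sum to less than $\delta$.

### 7.1 Concentration Tools

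A random vector $Y$ is **$a$-subgaussian** if $\mathsf Ee^{\langle y,Y\rangle}\le e^{a^2|y|^2/2}$ for all $y$. We use four known results.

**Fact 1** (matrix Bernstein inequality [24]). Let $X$ be a sum of independent centered symmetric $n\times n$ matrices of norm at most $R$, and let $\sigma^2=\|\mathsf EX^2\|$. Then $\|X\|\le C(\sigma\sqrt t+Rt)$ except with probability $2ne^{-t}$.

**Fact 2** ([8, Section 2], building on [3]). In the same setting, let $v^2$ be the norm of the covariance operator of $X$. Except with probability $Cne^{-t}$,
$$\|X\|\le2\sigma+C\big(\sqrt{\sigma v}\,(\ln n)^{3/4}+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).$$
Here we have inserted the standard bounds $\|X_{\rm free}\|\le2\sigma$ and $\sigma_*\le v$ into the statement in [8].

**Fact 3** (Gram–Schmidt walk [4]). Given vectors $y_j$ of length at most 1, the walk finds in polynomial time random signs $\xi_j$ for which $\sum_j\xi_jy_j$ is $\sqrt{40}$-subgaussian.

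**Fact 4.** If $Y$ is $a$-subgaussian and the $Z_j$ are fixed symmetric $n\times n$ matrices, then except with probability $2e^{-t}$,
$$\Big\|\sum_jY_jZ_j\Big\|\le Ca\,\Big\|\sum_jZ_j^2\Big\|^{1/2}\sqrt{\ln(2n)+t}.$$
This is the tail form of Talagrand's comparison inequality [25, Section 8.6], combined with the bound for Gaussian matrix series [24]. The Lipschitz constant of $y\mapsto\|\sum_jy_jZ_j\|$ is at most $\|\sum_jZ_j^2\|^{1/2}$.

### 7.2 Bounding the Error of a Balanced Summary

**Lemma 1.** *A balanced summary forwards at most $4Lm$ records from each node. Let $B_u$ be the sum of their current matrices at node $u$. There are an event $\mathcal G$ of probability at least $1-Ne^{-5L}$ and a random matrix $\Delta_*$ such that:*

*(i) on $\mathcal G$, we have $(1-\theta)H_u\preceq B_u\preceq(1+\theta)H_u$ for all $u$, and the error at the root equals $\Delta_*$;*

*(ii) $\mathsf E\exp\langle\Theta,\Delta_*\rangle\le\exp\big(C\tau^2L\operatorname{tr}(\Theta H\Theta H)\big)$ for all $\Theta\in\mathbb S$.*

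*Proof.* At most $(3/4)^\ell N$ records ever enter level $\ell$. So there are at most $4L$ levels, and each forwards fewer than $m$ records. Every step discards a record, so there are at most $N$ steps. Order them consistently with the tree.

Condition on the past before a step. Positive semidefinite matrices have nonnegative inner products, so $\|Y_j-Y_j'\|_F^2\le2\tau^2$. Hence the vectors (5) have length at most 1. By Fact 3, $\xi$ is $C$-subgaussian, and
$$E=\sum_j\xi_j(Y_j-Y_j')$$
is $C\tau$-subgaussian in $\mathbb S$. The step changes the total by $K^{1/2}EK^{1/2}$.

We have $\sum_j(Y_j-Y_j')^2\preceq2\sum_j(Y_j^2+Y_j'^2)\preceq2\tau I$. Fact 4 therefore gives, w.h.p.,
$$\|E\|\le C\sqrt{\tau L}\le\alpha:=\theta/(8L),$$
where we used $\tau\le\theta^{15/2}L^{-6}$. Call the step *good* if $\|E\|\le\alpha$. A good step changes the total by a matrix between $-\alpha K$ and $\alpha K$. Let $\mathcal G$ be the event that all steps are good.

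(i) Consider the subtree of $u$. Let $M_\ell$ be the sum of the matrices that enter level $\ell$ in this subtree, plus those forwarded by $u$ at levels below $\ell$. Then $M_0=H_u$, and $M_\ell=B_u$ beyond the last level. The steps at level $\ell$ use disjoint sets of records, so their matrices $K$ sum to at most $M_\ell$. On $\mathcal G$ it follows that
$$(1-\alpha)M_\ell\preceq M_{\ell+1}\preceq(1+\alpha)M_\ell.$$
Multiplying over at most $4L$ levels gives the bounds on $B_u$.

(ii) Let step $s$ have sum $K_s$ and change $\Delta_s$. Let $I_s$ indicate that all earlier steps were good, and put $\Delta_*=\sum_sI_s\Delta_s$. On $\mathcal G$ this is the error at the root.

By induction on $\ell$, the matrices that enter level $\ell$ before the first bad step sum to at most $(1+\alpha)^\ell H\preceq2H$. Hence, on every outcome,
$$I_sK_s\preceq2H,\qquad\sum_sI_sK_s\preceq8LH.$$
Therefore
$$\sum_sI_s\operatorname{tr}(\Theta K_s\Theta K_s)\le2\sum_sI_s\operatorname{tr}(\Theta K_s\Theta H)\le16L\operatorname{tr}(\Theta H\Theta H). \tag{9}$$
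Since $E$ is conditionally $C\tau$-subgaussian, each factor
$$\exp\big(I_s\langle\Theta,\Delta_s\rangle-C\tau^2I_s\operatorname{tr}(\Theta K_s\Theta K_s)\big)$$
has conditional mean at most 1. Their product has mean at most 1, and (9) completes the proof. □

### 7.3 The Calibration Operator

The next lemma shows that a regression built from an approximate covariance reduces $v$ and does not increase $\sigma$. The second property preserves the constant 4.

**Lemma 2.** *Let $\Gamma,\widehat\Gamma$ be positive semidefinite operators and let $0\le\gamma\le1/2$. Suppose that*
$$(1-\gamma)(\Gamma+\lambda I)\preceq\widehat\Gamma+\lambda I\preceq(1+\gamma)(\Gamma+\lambda I). \tag{10}$$
*Put $W=(\widehat\Gamma+\lambda I)^{-1}$, $T=\Gamma W$ and $v_0=\sqrt\lambda+2\gamma\|\Gamma\|^{1/2}$. Then:*

*(i) $(I-T)\Gamma(I-T)^*$ is at most $\Gamma$, and has norm at most $v_0^2$;*

*(ii) $\lambda TT^*\preceq2\Gamma$ and $\sqrt\lambda\,\|T\|\le v_0$.*

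*Proof.* Let $W_0=(\Gamma+\lambda I)^{-1}$. By (10), $W\preceq2W_0$ and $W-W_0=W_0^{1/2}FW_0^{1/2}$ with $\|F\|\le2\gamma$. We also have
$$\|\Gamma W_0^{1/2}\|\le\|\Gamma\|^{1/2},\qquad\|W_0^{1/2}\Gamma^{1/2}\|\le1,\qquad\|W_0^{1/2}\|\le\lambda^{-1/2}. \tag{11}$$

(i) The operator $M=\Gamma^{1/2}W\Gamma^{1/2}$ satisfies $0\preceq M\preceq2I$, and $(I-T)\Gamma^{1/2}=\Gamma^{1/2}(I-M)$. Thus
$$(I-T)\Gamma(I-T)^*=\Gamma^{1/2}(I-M)^2\Gamma^{1/2}\preceq\Gamma.$$
Moreover,
$$(I-T)\Gamma^{1/2}=\lambda W_0\Gamma^{1/2}-\Gamma(W-W_0)\Gamma^{1/2}.$$
By (11), the two terms have norms at most $\sqrt\lambda$ and $2\gamma\|\Gamma\|^{1/2}$.

(ii) Since $\lambda W\preceq I$, we have $\lambda TT^*\preceq\Gamma W\Gamma=\Gamma^{1/2}M\Gamma^{1/2}\preceq2\Gamma$. The norm bound follows from (11) and $T=\Gamma W_0+\Gamma(W-W_0)$. □

### 7.4 Proof of Theorem 1

Condition on a guide for which the event of Lemma 1 holds. The $p_i$ are now fixed, and the control and the three samples are independent.

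**The budget.** At each node $u$,
$$\sum_iq_i(u)\le(1+\theta)\Big(\frac{d}{(1-\theta)z}+1\Big)\le(1+4\theta)\frac dz.$$
The three samples therefore have expected total size at most $(1+7\theta)d/z$. By the scalar Chernoff bound, truncation at $u$ has probability at most $e^{-\theta^2d/(Cz)}\le e^{-5L}$. By (3) and (4), the two balanced summaries hold at most
$$8Lm\le\frac{CdL^{7/2}}{\theta^3\sqrt z}\le\frac{C\theta d}{z}$$
records. Hence
$$k\le(1+C\theta)\,d/z. \tag{12}$$

**The uncalibrated error.** The matrices $G$ and $H$ have the same range. In the coordinates where $G=I$, we have $H\preceq(1+2\theta)I$ and $G_u\preceq(1+3\theta)I$. For $i$ below $u$, the range of $A_i$ lies in that of $G_u$. Hence $\operatorname{tr}(G_u^+A_i)\ge\operatorname{tr}A_i/(1+3\theta)$, and (6) gives
$$\|\phi_i\|\le\|\phi_i\|_F\le\operatorname{tr}\phi_i\le(1+3\theta)z\qquad(i\in U). \tag{13}$$

Let $\chi_i$ indicate membership of $S$, and put
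$$\Delta=H_S-H=\sum_{i\in U}(\chi_i-p_i)\phi_i,\qquad\Gamma=\sum_{i\in U}p_i\,\phi_i\otimes\phi_i.$$
The covariance of $\Delta$ is at most $\Gamma$. We have $\phi_i^2\preceq(\operatorname{tr}\phi_i)\phi_i$, and by Cauchy–Schwarz, $\langle\phi_i,\Theta\rangle^2\le\operatorname{tr}\phi_i\cdot\operatorname{tr}(\phi_i\Theta^2)$. Since $\sum_{i\in U}p_i\phi_i\preceq H$, these give
$$\sigma(\Gamma)^2\le(1+6\theta)z,\qquad\|\Gamma\|\le(1+6\theta)z. \tag{14}$$

By Lemma 1, outside the failure event of the control we have $B-H=\Delta_*$. In the present coordinates, $\Delta_*$ is $a$-subgaussian in $\mathbb S$ with
$$a=C\tau\sqrt L=C\theta\sqrt{\lambda/L}. \tag{15}$$

**The estimated covariance.** Put $\eta=z^2/\lambda$. By (3), $\eta\le\theta^5L^{-4}$. Let $\psi_i=(\Gamma+\lambda I)^{-1/2}\phi_i$, so that $\|\psi_i\|_F^2\le4\eta$ and $\sum_{i\in U}p_i\psi_i\otimes\psi_i\preceq I$. With $\chi_i'$ indicating $S'$, consider
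$$\sum_{i\in U}(\chi_i'/\theta-p_i)\,\psi_i\otimes\psi_i.$$
This sum acts in dimension at most $d^2$. Both its term norms and its variance parameter are at most $4\eta/\theta$. By Fact 1, (10) holds w.h.p. with $\gamma=C\theta^2L^{-3/2}$.

Condition on such an $S'$. Lemma 2 now applies, and (14) gives $v_0\le C\sqrt\lambda$. In particular $\|T\|\le C$.

**The calibrated error.** The matrix $(I-T)\Delta$ is a sum of independent centered terms. By Lemma 2(i), (13) and (14), its parameters satisfy
$$\sigma\le(1+3\theta)\sqrt z,\qquad v\le C\theta^2L^{-3/2}\sqrt z,\qquad R\le Cz.$$
Apply Fact 2 with $t=CL$. Its first two correction terms are at most $C\theta\sqrt z$. The third is at most $C\sqrt z\,(zL^4)^{1/6}$, and the fourth at most $CzL$. By (3), w.h.p.,
$$\|(I-T)\Delta\|\le(2+C\theta)\sqrt z. \tag{16}$$

Next apply Fact 4 to $\Delta_*$, taking the $Z_j$ to be the images under $T$ of an orthonormal basis of $\mathbb S$. Then $\sum_jZ_j\otimes Z_j=TT^*\preceq2\Gamma/\lambda$. By (14) and (15), w.h.p.,
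$$\|T\Delta_*\|\le Ca\sqrt{zL/\lambda}\le C\theta\sqrt z. \tag{17}$$

**Nonnegative weights.** Fix $i\in U$ and put $b=W\phi_i$. Then $\|b\|_F\le2z/\lambda$. Since $\Gamma\preceq2W^{-1}$,
$$\mathsf{Var}\langle b,\Delta\rangle\le\langle b,\Gamma b\rangle\le2\langle\phi_i,W\phi_i\rangle\le8\eta.$$
Each term of $\langle b,\Delta\rangle$ has magnitude at most $4\eta$. So w.h.p. $|\langle b,\Delta\rangle|\le C\sqrt{\eta L}$, by Fact 1 in dimension one. By (15), w.h.p. $|\langle b,\Delta_*\rangle|\le C\theta\sqrt\eta$. Taking these events for all $i\in U$ gives
$$|\beta_i|=|\langle b,\Delta-\Delta_*\rangle|\le C\theta^{5/2}L^{-3/2}\le\mu.$$
Thus every coefficient $\mu-(1-\mu)\beta_i$ in (8) lies in $[0,2\mu]$.

**The last sample.** Condition on everything except $S''$. By the definition of $\beta_i$,
$$\sum_{i\in U}\beta_iA_i=\Gamma W(H_S-B)=T(\Delta-\Delta_*).$$
The conditional mean of (8) is therefore
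$$H+(1-\mu)\big((I-T)\Delta+T\Delta_*\big). \tag{18}$$
The deviation from this mean is a sum of independent centered terms. Their norms are at most $C\mu z/\theta$, and the variance parameter is at most $C\mu^2z/\theta$. By Fact 1, the deviation has norm at most
$$C\mu\big(\sqrt{zL/\theta}+zL/\theta\big)\le C\theta\sqrt z$$
w.h.p.

Combine this with (16)–(18) and $I\preceq(1+\theta)H$. We obtain (1) with error $(2+C_0\theta)\sqrt z$, for an absolute constant $C_0$.

Choose $z$ to make this error equal to $\varepsilon$. Condition (3) holds whenever $\varepsilon\le\theta^{9/2}L^{-7/2}$, and (12) gives $k\le(4+C\theta)d/\varepsilon^2$. Finally, choose $\theta$ so that $C\theta\le\zeta$.

The auxiliary data consist of component labels, levels and exponents, each an integer of magnitude $O(L/\theta)$. For larger $\varepsilon$, run the sampler with error $c_\zeta L^{-7/2}$. □

### 7.5 Proof of Theorem 2

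Put $r=\lfloor1/(20\varepsilon_0)\rfloor$, $Q=rDh$ and $\Lambda=2r^2D^5$. Identify $2^h$ *groups* with the leaves of a complete binary tree. Let $V_j(g)$ be the set of $2^j$ groups below the height-$j$ ancestor of $g$. For $0\le j<h$, partition the *positions* $\{1,\dots,Q\}$ into intervals of length $2^j$, called *$j$-blocks*.

A record is a triple $(g',y,\pi)$. Here $g'$ is a group, $y$ is a position, and $\pi$ assigns a $j$-block $\pi_{g,j}$ to every pair $(g,j)$. A query specifies a group $g$, a set $J\subseteq\{0,\dots,h-1\}$, and a $j$-block $P_j$ for each $j\in J$. Its value on a record is
$$\frac1D+\mathbf 1[g'=g]+\sum_{j\in J}\frac D{2^j}\mathbf 1[g'=g,\ y\in P_j]+\Lambda\sum_{j\in J}\mathbf 1[g'\notin V_j(g),\ \pi_{g,j}\ne P_j]. \tag{19}$$
Call the two sums the *block term* and the *penalty*.

**(i)** Scale the weighting $w$ to have total mass 1, and let $w(g)$ be the mass of group $g$. First suppose that $\varepsilon\ge1/(rD)$.

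Call $g$ *heavy* if $w(g)\ge\varepsilon/D^2$. Heavy groups exist; let $j_0$ be the height of their lowest common ancestor. Let $\nu_{g,j}$ be the mass distribution of $\pi_{g,j}$ over records outside $V_j(g)$. Write $|\nu_{g,j}|$ for its total mass, and $P^*_{g,j}$ for a block of largest mass. Consider the following sets of records.

- (a) Each group.
- (b) For each $(g,j)$, the records outside $V_j(g)$, partitioned by the value of $\pi_{g,j}$ into $O(1/\varepsilon)$ cells. Each cell has a single value or has mass at most $\varepsilon|\nu_{g,j}|$, and $P^*_{g,j}$ has its own cell.
- (c) For each $(g,j)$, the records of group $g$ with position in $P^*_{g,j}$.
- (d) For each heavy $g$, its records partitioned into $O(D2^{-j_0}/\varepsilon)$ intervals of positions. Each interval is a single position or has mass at most $\varepsilon2^{j_0}w(g)/D$.

The partitions can be formed greedily. There are at most $2^{j_0}$ heavy groups, and $h2^h\le D$, so there are $O(D/\varepsilon)$ sets in all. By Carathéodory's theorem, some nonnegative reweighting of $O(D/\varepsilon)$ records preserves the mass of every set.

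Fix a query $f$. The first two terms of (19) are preserved exactly. The $j$th penalty is $\Lambda(|\nu_{g,j}|-\nu_{g,j}(P_j))$, which is exact if $P_j$ has its own cell. Otherwise $P_j\ne P^*_{g,j}$, so this penalty is at least $\Lambda|\nu_{g,j}|/2$, and its error is at most $\varepsilon\Lambda|\nu_{g,j}|$. The penalty therefore contributes error at most $2\varepsilon f(w)$.

Under both weightings, the block term lies in $[0,2Dw(g)]$. There are three cases.

1. If $g$ is not heavy, its error is at most $2\varepsilon/D\le2\varepsilon f(w)$.
2. Suppose $g$ is heavy and $P_j\ne P^*_{g,j}$ for some $j\in J$ with $j<j_0$. A heavy group lies outside $V_j(g)$, so $f(w)\ge\Lambda\varepsilon/(2D^2)\ge D/\varepsilon$. The error is at most $2D\le2\varepsilon f(w)$.
3. Otherwise the blocks with $j<j_0$ are exact, by (c). Every other block splits at most two intervals in (d). The error is at most $\sum_{j\ge j_0}2\varepsilon2^{j_0-j}w(g)\le4\varepsilon f(w)$.

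If $\varepsilon<1/(rD)$, replace (d) by all $2^hQ\le D/\varepsilon$ pairs of a group and a position. The block term is then exact. In either case we obtain a $6\varepsilon$-coreset, and rescaling $\varepsilon$ proves (i).

**(ii)** Choose independent uniform $j$-blocks $P_{g,j}$. Below leaf $g'$, place one unit-weight record $(g',y,\pi)$ for each position $y$. Set $\pi_{g,j}=P_{g,j}$ if $g'\notin V_j(g)$, and let $\pi_{g,j}$ be the first $j$-block otherwise. There are $2^hQ\le D^2/\varepsilon_0$ records.

Consider a node of height $j$ with group set $V$. Its input, and hence its forwarded set, is independent of the blocks $P_{g,j}$ for $g\in V$. There are exactly $Q$ pairs consisting of a group in $V$ and a $j$-block. The forwarded records meet at most $k$ of these pairs. Since $r\ge1/(40\varepsilon_0)$, we have $k\le Q/10$.

Choose $g$ uniformly. Let $J$ be the set of heights $j$ at which the ancestor of $g$ forwards no record of group $g$ with position in $P_{g,j}$. Each $j$ lies outside $J$ with probability at most $1/10$. By Markov's inequality, $|J|\ge h/2$ with probability at least $4/5$.

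On this event, compare the query $f=(g,J,(P_{g,j})_{j\in J})$ with the query $f_0$ that has the same group and no blocks. Their penalties vanish on the input, so they agree on every record that reaches the root. Their estimates are therefore equal. Their true values satisfy
$$f_0(w)\le2Q,\qquad \frac Q{2r}\le f(w)-f_0(w)=|J|D\le\frac Qr.$$
If both estimates had relative error at most $\varepsilon_0$, then
$$\frac Q{2r}\le\varepsilon_0\big(f(w)+f_0(w)\big)\le5\varepsilon_0Q\le\frac Q{4r},$$
which is impossible. □
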